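\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\adj}{adj}

\title{On Kahan's Theorem and the Possible Spectra\\ of the Generalized SOR Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized SOR (GSOR) method replaces the diagonal of an $n\times n$ matrix by its
$2m+1$ central diagonals. This paper asks whether the relaxation parameter $\omega$ still
restricts the spectrum of the iteration matrix, as it does for SOR by Kahan's theorem.
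If $m\ge1$, $n\ge\max\{2m+3,6\}$ and $\omega\in\mathbb R\setminus\{0,1,2\}$, then every real
monic polynomial of degree $n$ that does not vanish at $1$ is shown to be the characteristic
polynomial of the GSOR iteration matrix of a symmetric positive definite matrix. This fails
for all other triples $(n,m,\omega)$. For $m\ge1$ and $\omega>1$, $\omega\ne2$, the least
spectral radius over symmetric positive definite matrices is $\omega-1$ if $n\le2m+1$, and
$0$ if $n\ge2m+2$. A positive definite integer system of order four, which GSOR with
$\omega=3$ solves exactly in four steps, illustrates the results.
\end{abstract}

\section{Introduction}
The theory of successive overrelaxation (SOR) begins with a restriction on its parameter.
Kahan~\cite{Kah58} proved in 1958 that the spectral radius of the SOR iteration matrix is at
least $|\omega-1|$, whatever the coefficient matrix. This confines $\omega$ to $(0,2)$, and it
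is the bound that is attained at Young's optimal parameter~\cite{Var00,You71}.

Let the system to be solved be
\begin{equation}\label{sys}
Ax=b,\qquad A=(a_{ij})\in\mathbb R^{n\times n},\quad b\in\mathbb R^n .
\end{equation}
For an integer $m\ge0$, write $A=T-E-F$, where $T$, $-E$ and $-F$ retain the entries $a_{ij}$
with $|i-j|\le m$, $i-j>m$ and $j-i>m$, respectively. Salkuyeh~\cite{Sal07} based generalized
Jacobi and Gauss--Seidel methods on this decomposition. Saha and Chakrabarty~\cite{SahC18}
then introduced the generalized SOR (GSOR) method
\begin{equation}\label{gsor}
\begin{aligned}
x^{(r+1)}&=H_\omega(A)\,x^{(r)}+\omega(T-\omega E)^{-1}b,\\
H_\omega(A)&=(T-\omega E)^{-1}\big[(1-\omega)T+\omega F\big],
\end{aligned}
\end{equation}
which is SOR when $m=0$. They gave convergence theorems for strictly diagonally dominant,
$M$- and $H$-matrices, and showed by examples that GSOR can diverge for symmetric positive
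definite (SPD) matrices with $0<\omega<2$.

Those examples show that the condition $0<\omega<2$ is no longer sufficient for SPD matrices.
Its necessity is quoted in~\cite{SahC18} for SOR only, and Kahan's proof does not carry over,
because $T-\omega E$ is not triangular. Gemignani and Poloni~\cite{GemP21} remark, for a
similar reason, that Kahan's condition does not apply to their overrelaxed staircase
splitting. We know of no work that decides the matter for GSOR. We therefore ask:
\emph{what does the value of $\omega$ imply about the spectrum of $H_\omega(A)$, when $A$
is SPD?}

For $m\ge1$, $n\ge\max\{2m+3,6\}$ and $\omega\notin\{0,1,2\}$, it implies only that $1$ is
not an eigenvalue. Every other spectrum of a real matrix occurs, and these conditions on
$(n,m,\omega)$ are exact (Theorem~\ref{main}). For instance, with $m=1$ there is an SPD matrix
of order six for which GSOR with $\omega=100$ terminates from every initial guess, and another
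for $\omega=-1$. We also prove that, for $m\ge1$, Kahan's condition remains necessary on SPD
matrices precisely when $n\le2m+1$ (Corollary~\ref{kahancor}).

The main proof linearizes a determinant at a point where it vanishes identically as a
polynomial in the eigenvalue. This device comes from pole placement by output feedback; see
Wang~\cite{Wan92}, Rosenthal, Schumacher and Willems~\cite{RosSW95}, and Leventides and
Karcanias~\cite{LevK95}. Our task is to find a suitable point that respects both the symmetry
and the band splitting and lies on the boundary of the SPD cone, for every admissible triple
$(n,m,\omega)$.

Section~2 gives the restrictions on the spectrum that do hold. In Section~3 we construct SPD
matrices with a prescribed GSOR spectrum. Section~4 finds the order at which Kahan's theorem
first fails, and Section~5 contains examples in exact arithmetic.

\section{Restrictions on the GSOR Spectrum}
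In this section we fix the notation and list the cases in which the spectrum is restricted.
Throughout, $\omega$ is real, $e_1,\dots,e_n$ are the coordinate vectors, and $\mathcal P_r$ is
the space of real polynomials of degree at most $r$. Whenever $H_\omega(A)$ is mentioned,
$T-\omega E$ is understood to be nonsingular. Put
\[
k=\omega-1,\qquad M=T-\omega E,\qquad S=kE-F,
\]
so that $A=M+S$ and $H_\omega(A)=I-\omega M^{-1}A$. Define
\begin{equation}\label{pencil}
Z_A(\lambda)=(\lambda+k)T-\omega\lambda E-\omega F=(\lambda+k)M+\omega S,
\qquad \Phi_A(\lambda)=\det Z_A(\lambda).
\end{equation}
The pencil $Z_A$ depends linearly on $A$. The coefficient of $\lambda^n$ in $\Phi_A$ is
$\det M$. If it is nonzero, then $\Phi_A/\det M$ is the characteristic polynomial of
$H_\omega(A)$. Moreover,
\begin{equation}\label{values}
Z_A(1)=\omega A,\qquad Z_A(-k)=\omega S .
\end{equation}
Thus $1$ is not an eigenvalue of $H_\omega(A)$ if $\omega\ne0$ and $A$ is nonsingular. The
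following term is borrowed from the theory of sign patterns~\cite{DreJOD00}.

\begin{definition}
GSOR is \emph{spectrally arbitrary} for $(n,m,\omega)$ if every real monic polynomial $q$ of
degree $n$ with $q(1)\ne0$ is the characteristic polynomial of $H_\omega(A)$ for some SPD
matrix $A$ of order $n$.
\end{definition}

\begin{theorem}[\cite{Kah58,Var00}]\label{kahan}
If $m=0$, then $\det H_\omega(A)=(1-\omega)^n$. Hence $\rho(H_\omega(A))\ge|\omega-1|$.
\end{theorem}

The inequality persists for matrices that are small compared with the band.

\begin{lemma}\label{small}
If $n\le2m+1$, then $1-\omega$ is an eigenvalue of $H_\omega(A)$.
\end{lemma}

\begin{proof}
For $i=\min\{n,m+1\}$, column $i$ lies entirely in the band. Thus $Ee_i=Fe_i=0$, and
$Z_A(-k)e_i=0$.
\end{proof}

\begin{theorem}\label{nec}
If GSOR is spectrally arbitrary for $(n,m,\omega)$, then
\begin{equation}\label{cond}
m\ge1,\qquad \omega\notin\{0,1,2\},\qquad n\ge\max\{2m+3,\,6\}.
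\end{equation}
\end{theorem}

\begin{proof}
Let $A$ be SPD, so that $E=F^T$, and let $q$ be the characteristic polynomial of
$H=H_\omega(A)$. If $\omega=0$, then $H=I$. If $\omega=1$, then $He_1=0$. If $\omega=2$, then
$H=-M^{-1}M^T$. In these cases, and for $m=0$, the number $\det H$ is independent of $A$, so
GSOR is not spectrally arbitrary. Assume now that $m\ge1$ and $k\notin\{-1,0,1\}$.
Lemma~\ref{small} excludes $n\le2m+1$, and two cases remain.

Suppose $n=2m+2$. In blocks of order $m+1$, the matrix $S$ has the form
$\left[\begin{smallmatrix}0&B\\-kB^T&0\end{smallmatrix}\right]$. By~\eqref{values},
\[
\frac{q(-k)}{q(1)}=\frac{\det S}{\det A}=\frac{k^{m+1}(\det B)^2}{\det A}.
\]
Hence $k^{m+1}q(-k)q(1)\ge0$. But a monic polynomial of degree $n$ can take any values at the
distinct points $1$ and $-k$.

Suppose $(n,m)=(5,1)$. Let $p(\alpha,\beta)=\det(T-\alpha E-\beta F)$, which is symmetric in
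$\alpha$ and $\beta$. A permutation $\pi$ contributes to $p$ a multiple of $\alpha^i\beta^j$,
where $i$ counts the rows $r$ with $\pi(r)\le r-2$, and $j$ counts those with $\pi(r)\ge r+2$.
Clearly $i\le3$. If $i=3$, then $\pi$ maps $3,4,5$ to $1,2,3$, and so $j=2$. If $i=2$, then
$j\ge1$, since otherwise $0=\sum_r(\pi(r)-r)\le-4+3$. Thus $i-j\le1$, and by symmetry $p$ is a
linear combination of
\[
1,\quad \alpha+\beta,\quad \alpha\beta,\quad \alpha\beta(\alpha+\beta),\quad
(\alpha\beta)^2,\quad(\alpha\beta)^2(\alpha+\beta).
\]
On the line $\alpha=\omega-k\beta$ these polynomials have exact degrees $0,1,\dots,5$ in
$\beta$, because $k\ne0,1$. So $p$ is determined by its restriction to this line. Now
\[
\Phi_A(\lambda)=(\lambda+k)^5\,
p\Big(\frac{\omega\lambda}{\lambda+k},\frac{\omega}{\lambda+k}\Big),
\]
and the argument of $p$ lies on that line. Consider
$q_*(\lambda)=(\lambda+k)^3\big((\lambda+k)^2+\omega^2\lambda\big)$, for which
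$q_*(1)=2\omega^5\neq0$. If $q=q_*$, then $p=(1+\alpha\beta)\det M$. Consequently
$p(\xi,\xi)=\det\big(A-(\xi-1)(E+F)\big)$ has nonreal zeros. This is impossible, since $A$ is
SPD and $E+F$ is symmetric.
\end{proof}

For a \emph{fixed} SPD matrix, a form of Kahan's theorem holds in every order. It follows from
the decomposition of $M$ into symmetric and skew-symmetric parts that is familiar from the
Ostrowski--Reich theorem~\cite{Var00}.

\begin{theorem}\label{trace}
Let $A$ be SPD, suppose that $\rho=\rho(H_\omega(A))<1$, and put
$\tau=\frac1n\big(\frac2\omega-1\big)\tr(A^{-1}T)$. Then $\tau>0$ and
$\rho\ge|1-\tau|/(1+\tau)$. In particular, for fixed $A$ and $m$, the parameters for which
GSOR converges lie either all in $(0,2)$ or all outside $[0,2]$.
\end{theorem}

\begin{proof}
With $H=H_\omega(A)$, we have
$2(I-H)^{-1}-I=A^{-1}\big[(\frac2\omega-1)T+F-E\big]$. Since $F-E$ is skew-symmetric, taking
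traces shows that $\tau$ is the mean of $(1+\lambda)/(1-\lambda)$ over the eigenvalues
$\lambda$ of $H$. The real part of each of these numbers lies between $(1-\rho)/(1+\rho)$ and
$(1+\rho)/(1-\rho)$. So does $\tau$, and the assertions follow.
\end{proof}

If $T=A$ and $0<\omega<2$, this lower bound equals $|\omega-1|$. The next section shows that
under~\eqref{cond} no positive lower bound can be independent of $A$.

\section{GSOR Method with Prescribed Spectrum}
We now prove the converse of Theorem~\ref{nec}. In the construction and in the three lemmas,
\eqref{cond} is assumed. In particular $k\notin\{-1,0,1\}$.

Put $c=m+2$. We define a vector $z$ and a basis $d_1,\dots,d_{n-1}$ of $z^\perp$, in two cases
which together cover~\eqref{cond}.
\begin{itemize}
\item[(I)] If $n\ge2m+4$, let $z=(1,\dots,1)^T$ and $d_j=e_j-e_{j+1}$.
\item[(II)] If $n=2m+3$ and $m\ge2$, use the same definitions, except that
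$z_c=0$, $d_{c-1}=e_{c-1}-e_{c+1}$ and $d_c=e_c$.
\end{itemize}
In both cases $z_1=z_{c+1}=z_n=1$.

List the elements of $\{1,\dots,n-1\}\setminus\{c\}$ as $i_1<\dots<i_{n-2}$. Put
$g=\lceil n/2\rceil-1\ge m+1$, and let
\[
\Pi=\{(i_r,i_{r+g}) : 1\le r\le \lfloor n/2\rfloor-1\}.
\]
These pairs are disjoint. They cover the list, except for $i_g$ when $n$ is odd. In case~(II)
this unpaired index is $c-1$. Every $(i,j)\in\Pi$ satisfies $j-i\ge m+2$, and hence $j>c$.
Indeed, this is clear if $g\ge m+2$, and if $g=m+1$ the pairs are $(r,r+m+2)$.

For positive weights $t_1,\dots,t_{n-1}$, define
\begin{equation}\label{seed}
\begin{aligned}
F_0&=e_1d_c^T+k\,d_ce_n^T+\sum_{(i,j)\in\Pi}d_id_j^T, & E_0&=F_0^T,\\
T_0&=\omega\,(d_ce_{c+1}^T+e_{c+1}d_c^T)+\sum_{j=1}^{n-1}t_jd_jd_j^T,\qquad
& A_0&=T_0-E_0-F_0 .
\end{aligned}
\end{equation}
Each term of $F_0$ is supported above the band, and each term of $T_0$ is supported in the
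band. Here $n\ge2m+4$ is used for $d_ce_n^T$ in case~(I), and $m\ge2$ is used for
$d_{c-1}d_{c-1}^T$ in case~(II). So~\eqref{seed} is the band decomposition of the symmetric
matrix $A_0$. Write $M_0$, $S_0$ and $Z_0$ for the associated matrices. Since
\begin{equation}\label{onz}
E_0z=d_c,\qquad F_0z=kd_c,\qquad T_0z=\omega d_c,
\end{equation}
we have $M_0z=S_0z=A_0z=0$.

We choose the weights so that
\begin{itemize}
\item[(a)] $A_0$ is positive semidefinite, with kernel spanned by $z$;
\item[(b)] the products $t_it_j$, $(i,j)\in\Pi$, are distinct;
\item[(c)] $kt_i+t_j\ne\pm\omega$ for all $(i,j)\in\Pi$.
\end{itemize}
Condition (a) holds whenever all weights are large enough, because $A_0z=0$ and
$\sum_jd_jd_j^T$ is positive definite on $z^\perp$. Conditions (b) and (c) exclude only
finitely many hypersurfaces. So such a choice exists.

The first lemma shows that the pencil $Z_0$ has no null vectors other than the multiples
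of~$z$.

\begin{lemma}\label{kernel}
The kernel of $M_0$, and the kernel of $Z_0(\lambda)$ for every $\lambda\in\mathbb C$, are
spanned by $z$.
\end{lemma}

\begin{proof}
By~\eqref{pencil}, it suffices to treat $S_0$ and the matrices $M_0+\beta S_0$,
$\beta\in\mathbb C$. For $\beta=1$ the assertion is (a). Let $v$ be a null vector of $S_0$, or
of $M_0+\beta S_0$ with $\beta\ne1$. After subtracting a multiple of $z$, we may assume that
$v_n=0$. Put $w_j=d_j^Tv$. We must show that all $w_j$ vanish.

From~\eqref{onz} and $z^TA_0=0$ we obtain
\[
z^TS_0=(k^2-1)d_c^T,\qquad z^T(M_0+\beta S_0)=(\beta-1)(k^2-1)d_c^T .
\]
Hence $w_c=0$. It follows, in both cases (I) and (II), that
\begin{equation}\label{tele}
v_1=\sum_{j\ne c}w_j,\qquad v_{c+1}=\sum_{j>c}w_j,
\end{equation}
and that
\[
T_0v=\omega v_{c+1}d_c+\sum_{j\ne c}t_jw_jd_j,\qquad
E_0v=v_1d_c+\sum_{(i,j)\in\Pi}w_id_j,\qquad
F_0v=\sum_{(i,j)\in\Pi}w_jd_i .
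\]
We compare coefficients of the linearly independent vectors $d_j$.

If $S_0v=0$, we get $v_1=0$ and $w_i=w_j=0$ for all $(i,j)\in\Pi$. At most one $w_l$ remains,
and it vanishes by~\eqref{tele}.

Now let $(M_0+\beta S_0)v=0$. With $\alpha=\omega-k\beta$, this reads
$(T_0-\alpha E_0-\beta F_0)v=0$. Thus $w_l=0$ for an unpaired index $l$, and
\begin{equation}\label{pairs}
t_iw_i=\beta w_j,\quad t_jw_j=\alpha w_i\quad\text{for }(i,j)\in\Pi,
\qquad\qquad \omega v_{c+1}=\alpha v_1 .
\end{equation}
Suppose that $(w_i,w_j)\ne(0,0)$ for some $(i,j)\in\Pi$. Then both numbers are nonzero, and
$\alpha\beta=t_it_j\ne0$. By (b) there is only one such pair, so $v_1=w_i+w_j$.

If $i<c$, then $v_{c+1}=w_j$, and the last equation in~\eqref{pairs} becomes
$k\beta w_j=\alpha w_i$. The other two equations give $k\beta=t_j$ and $\alpha=kt_i$. Hence
$\omega=\alpha+k\beta=kt_i+t_j$.

If $i>c$, then $v_{c+1}=v_1$, and the last equation becomes $k\beta(w_i+w_j)=0$. So
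$w_j=-w_i$, which gives $\beta=-t_i$ and $\alpha=-t_j$. Hence $\omega=-(kt_i+t_j)$.

Both conclusions contradict (c).
\end{proof}

The next lemma can be read off from Kronecker's canonical form~\cite[Chapter~XII]{Gan59}. We
include a direct proof.

\begin{lemma}\label{adj}
We have $\adj Z_0(\lambda)=z\,y(\lambda)^T$, where $y(\lambda)\ne0$ for all
$\lambda\in\mathbb C$, and the entries of $y$ form a basis of $\mathcal P_{n-1}$.
\end{lemma}

\begin{proof}
By Lemma~\ref{kernel}, $\adj Z_0(\lambda)$ is never zero, and its columns are multiples of $z$.
This gives the factorization with a real, nowhere vanishing
$y(\lambda)=\sum_{r=0}^{n-1}\lambda^ry^{(r)}$ satisfying $y^TZ_0=0$. Also $y^{(n-1)}\ne0$,
since $\adj M_0\ne0$. Write $Z_0(\lambda)=\lambda M_0-N_0$. Comparing coefficients, we find
\[
N_0^Ty^{(0)}=0,\qquad N_0^Ty^{(r)}=M_0^Ty^{(r-1)}\quad(1\le r<n),\qquad M_0^Ty^{(n-1)}=0 .
\]
Let $Y$ be the span of the $y^{(r)}$, and let $l=\dim Y$. Then $N_0^TY\subseteq M_0^TY$ and
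$\dim M_0^TY\le l-1$. So the restriction of $Z_0(\lambda)^T$ to $Y$ is a linear pencil with
$l$ columns and at most $l-1$ rows. By Cramer's rule, it has a nonzero polynomial null vector
$u(\lambda)$ of degree at most $l-1$.

Since $Z_0$ has rank $n-1$, we have $u=\varphi y$ for a rational function $\varphi$. As $y$
vanishes nowhere, $\varphi$ has no poles, and is a polynomial. Therefore
$l-1\ge\deg u\ge n-1$. So $l=n$, and the entries of $y$ are linearly independent.
\end{proof}

\begin{lemma}\label{onto}
The map $A\mapsto\Phi_A$, from the real symmetric matrices of order $n$ to $\mathcal P_n$,
vanishes at $A_0$ and has a surjective derivative there.
\end{lemma}

\begin{proof}
We have $\Phi_{A_0}=0$, because $Z_0(\lambda)z=0$. By Lemma~\ref{adj}, the derivative in a
symmetric direction $X$ is
\[
D_X(\lambda)=\tr\big(\adj Z_0(\lambda)\,Z_X(\lambda)\big)=y(\lambda)^TZ_X(\lambda)z .
\]
If $X$ is supported in the band, then $D_X=(\lambda+k)\,y^TXz$. We obtain $Xz=e_i$ by taking
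$X=e_ie_i^T$ when $z_i=1$, and $X=e_ce_{c+1}^T+e_{c+1}e_c^T$ when $i=c$ in case~(II). Hence the
range of the derivative contains the hyperplane $(\lambda+k)\mathcal P_{n-1}$. It remains to
find $X$ with $D_X(-k)\ne0$.

Suppose that there is none, and put $\eta=y(-k)\ne0$. For $X=e_ie_j^T+e_je_i^T$ with $j-i>m$,
we have $Z_X(-k)=\omega(e_ie_j^T-ke_je_i^T)$. Therefore
\begin{equation}\label{eta}
\eta_iz_j=k\,\eta_jz_i\qquad\text{whenever } j-i>m .
\end{equation}
The pair $(1,n)$ gives $\eta_1=k\eta_n$. We claim that also $\eta_1=k^2\eta_n$. In case~(I)
this follows from the pairs $(1,c)$ and $(c,n)$. In case~(II) it follows from $\eta^TS_0=0$,
because $S_0e_c=k^2e_n-e_1$. Since $k\ne0,1$, we get $\eta_1=\eta_n=0$. Now~\eqref{eta}, for
the pairs $(i,n)$ with $i\le c$ and $(1,j)$ with $j>c$, gives $\eta=0$. This is a
contradiction.
\end{proof}

We can now answer the question posed in the introduction.

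\begin{theorem}\label{main}
GSOR is spectrally arbitrary for $(n,m,\omega)$ if and only if $m\ge1$,
$\omega\notin\{0,1,2\}$ and $n\ge\max\{2m+3,6\}$.
\end{theorem}

\begin{proof}
Necessity is Theorem~\ref{nec}. For sufficiency, let $q$ be real and monic of degree $n$, with
$q(1)\ne0$. By (a), $A_0$ has a neighbourhood $\mathcal U$ in the symmetric matrices, every
member of which has at least $n-1$ positive eigenvalues. By Lemma~\ref{onto} and the implicit
function theorem, $\{\Phi_A:A\in\mathcal U\}$ contains a neighbourhood of $0$ in
$\mathcal P_n$. Choose $\varepsilon\ne0$ so small that $\varepsilon q$ lies in this
neighbourhood, and of such a sign that $\varepsilon q(1)/\omega^n>0$. Take $A\in\mathcal U$
with $\Phi_A=\varepsilon q$.

By~\eqref{values}, $\det A=\varepsilon q(1)/\omega^n>0$. So the remaining eigenvalue of $A$ is
also positive, and $A$ is SPD. The leading coefficient of $\Phi_A$ is
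$\det M=\varepsilon\ne0$. Hence $H_\omega(A)$ exists, and its characteristic polynomial
is~$q$.
\end{proof}

\begin{remark}
Under~\eqref{cond}, the choice $q(\lambda)=\lambda^n$ gives an SPD matrix for which GSOR
solves~\eqref{sys} in at most $n$ steps, for every $b$ and every initial guess. If $\omega>2$
or $\omega<0$, Theorem~\ref{trace} shows that no parameter in $(0,2)$ gives convergence for
this matrix.
\end{remark}

\begin{remark}
In case~(I), $L=\sum_jd_jd_j^T$ is the one-dimensional discrete Laplacian with Neumann boundary
conditions. For large $t$ the weights can be chosen in $[t,t+1]$, and then $A_0/t\to L$ as
$t\to\infty$. Scaling $A$ does not change $H_\omega(A)$, and $\mathcal U$ can be taken
arbitrarily small. So, if $m\ge1$, $n\ge2m+4$ and $\omega\notin\{0,1,2\}$, all the spectra in
Theorem~\ref{main} already occur for SPD matrices in an arbitrarily small neighbourhood
of~$L$.
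\end{remark}

\section{Kahan's Theorem for the GSOR Method}
For $m\ge1$, Lemma~\ref{small} and Theorem~\ref{main} do not cover $n=2m+2$ and $(n,m)=(5,1)$.
The spectrum is restricted in these orders, but we show that Kahan's theorem already fails in
them. We need a change of basis that produces a band decomposition.

\begin{lemma}\label{basis}
Let $h\ge2$, let $B\in\mathbb R^{h\times h}$ be nonsingular, and let
$R\in\mathbb R^{h\times h}$ have rank $h-1$. Then there are real nonsingular $U,V$ such that
$U^TBV$ is upper triangular and $U^TRV$ is strictly lower triangular.
\end{lemma}

\begin{proof}
Fix $v_h\ne0$ with $Rv_h=0$. We want vectors $v_1,\dots,v_{h-1}$ such that, for each
$i=1,\dots,h$,
\begin{equation}\label{flag}
Bv_1,\dots,Bv_i,\ Rv_i,\dots,Rv_{h-1}\quad\text{is a basis of }\mathbb R^h .
\end{equation}
Each condition says that a polynomial in the entries of $v_1,\dots,v_{h-1}$ does not vanish. So
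it is enough to satisfy the conditions separately. For $i=h$ this is clear. For $i<h$, first
choose $v_i$ such that $Rv_i\ne0$ and $Bv_i$ is not in the range of $R$. Next choose
$v_{i+1},\dots,v_{h-1}$ so that $Rv_i,\dots,Rv_{h-1}$ are independent. Finally, choose
$v_1,\dots,v_{i-1}$ to complete the basis.

Given such vectors, let $u_i$ satisfy $u_i^TBv_i=1$ and be orthogonal to the other vectors
in~\eqref{flag}. Put $U=[u_1,\dots,u_h]$ and $V=[v_1,\dots,v_h]$. Then $U^TBV$ is unit upper
triangular, so $U$ and $V$ are nonsingular. Also $u_i^TRv_j=0$ for $j\ge i$.
\end{proof}

\begin{theorem}\label{minrho}
Let $m\ge1$, $\omega>1$ and $\omega\ne2$. Then
\[
\min\big\{\rho(H_\omega(A)) : A\text{ is SPD of order }n\big\}=
\begin{cases}\omega-1,& n\le2m+1,\\ 0,& n\ge2m+2.\end{cases}
\]
\end{theorem}

\begin{proof}
For $n\le2m+1$, use Lemma~\ref{small} and $A=I$. For $n\ge\max\{2m+3,6\}$, use
Theorem~\ref{main}. In the remaining orders we construct an SPD matrix $A$ for which $\Phi_A$
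is a nonzero multiple of $\lambda^n$. Put $\delta=\omega-2\ne0$ and $s=\lambda+k$, and note
that $k>0$.

\emph{Step 1: $m=1$, $n=4$.} Let
\begin{equation}\label{A4}
A_4=\begin{bmatrix}
\omega^2/(2k)&0&1&1\\ 0&2\omega^3/k&2\omega&\delta\\ 1&2\omega&2&1\\ 1&\delta&1&1
\end{bmatrix}.
\end{equation}
In $Z_{A_4}(\lambda)$, subtract row 4 from row 3, and then column 4 from column 3. This gives
\[
\begin{bmatrix}
s\omega^2/(2k)&0&0&\omega\\
0&2s\omega^3/k&\omega(2s-\delta)&\omega\delta\\
0&\omega(2s-\lambda\delta)&s&0\\
\omega\lambda&\omega\lambda\delta&0&s
\end{bmatrix}.
\]
Its principal minors on $\{1,4\}$ and $\{2,3\}$ are $\omega^2(\lambda^2+k^2)/(2k)$ and
$\omega^2\delta^2\lambda(2\lambda+k)/k$. The determinant is their product, minus the product of
the entries in positions $(1,1)$, $(3,3)$, $(2,4)$ and $(4,2)$. Thus
\[
\Phi_{A_4}(\lambda)=\frac{\omega^4\delta^2\lambda}{2k^2}
\Big[(\lambda^2+k^2)(2\lambda+k)-k(\lambda+k)^2\Big]
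=\frac{\omega^4\delta^2}{k^2}\,\lambda^4 .
\]
The leading principal minors of $A_4$ are $\omega^2/(2k)$, $\omega^5/k^2$, $2\omega^3/k^2$ and
$\delta^2/k^2$. Hence $A_4$ is SPD.

\emph{Step 2: $m=1$, $n=5$.} The vector $(0,1,-2\omega,2\omega)^T$ lies in the kernel of
\[
Z_{A_4}(0)=\begin{bmatrix}
\omega^2/2&0&\omega&\omega\\ 0&2\omega^3&2\omega k&\omega\delta\\
0&2\omega k&2k&k\\ 0&0&k&k\end{bmatrix}.
\]
Let $v$ be a multiple of it with $v^TA_4v=k/\omega$, and put $f=A_4v$. Then $f_1=0$, and
$Z_{A_4}(\lambda)v=\omega\lambda f$ by~\eqref{values}. Set
\[
A_5=\begin{bmatrix}1&f^T\\ f&A_4\end{bmatrix}.\qquad\text{Since $f_1=0$,}\qquad
Z_{A_5}(\lambda)=\begin{bmatrix}s&\omega f^T\\ \omega\lambda f&Z_{A_4}(\lambda)\end{bmatrix}.
\]
The Schur complement of $A_4$ in $A_5$ is $1-k/\omega=1/\omega>0$, so $A_5$ is SPD. From the
first column of $Z_{A_5}$, subtract the combination of the other columns with coefficient
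vector $v$. The result is $(s-k)e_1=\lambda e_1$. Hence $\Phi_{A_5}=\lambda\Phi_{A_4}$.

\emph{Step 3: $m\ge2$, $n=2m+2$.} Let $C'$ and $C''$ be the leading and trailing $2\times2$
diagonal blocks of $A_4$. With $I$ of order $m-1$, put
\[
C_1=C'\oplus I,\quad C_2=C''\oplus kI,\quad
R=\begin{bmatrix}0&0\\2\omega&0\end{bmatrix}\oplus kI,\quad
B=\begin{bmatrix}1&1\\0&\delta\end{bmatrix}\oplus\Big(-\frac{k\delta}{\omega}I\Big),
\]
and consider
\[
\widehat Z(\lambda)=\begin{bmatrix}sC_1&sR+\omega B\\ sR^T+\omega\lambda B^T&sC_2\end{bmatrix}.
\]
After a simultaneous permutation of rows and columns, $\widehat Z$ is the direct sum of
$Z_{A_4}$ and $m-1$ copies of
\[
\begin{bmatrix}s&k(s-\delta)\\ k(s-\lambda\delta)&ks\end{bmatrix}.
\]
This block has determinant $k\delta^2\lambda^2$, and is SPD at $\lambda=1$. So
$\det\widehat Z$ is a nonzero multiple of $\lambda^n$, and $\widehat Z(1)$ is SPD.

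Apply Lemma~\ref{basis} with $h=m+1$. Put $W=U\oplus V$ and $A=\omega^{-1}W^T\widehat Z(1)W$,
which is SPD. The two diagonal blocks of $A$ lie in the band. Position $(i,j)$ of the upper
right block $U^TRV+U^TBV$ lies in the band exactly when $j<i$. So the band part of this block
is $U^TRV$, and the rest is $U^TBV$. Therefore $Z_A=W^T\widehat ZW$, and $\Phi_A$ is a nonzero
multiple of~$\lambda^n$.
\end{proof}

Theorem~\ref{kahan}, Lemma~\ref{small} and Theorem~\ref{minrho} together give the exact scope
of Kahan's condition.

\begin{corollary}\label{kahancor}
The condition $0<\omega<2$ is necessary for the convergence of GSOR, for all SPD matrices of
order $n$, if and only if $m=0$ or $n\le2m+1$.
\end{corollary}

\section{Numerical Illustration}
Both examples below have $m=1$ and $n=4$, and all values are exact. They are diagonal
rescalings $DA_4D$ of~\eqref{A4}, which leave the spectrum of the iteration matrix unchanged.

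\begin{example}
For $\omega=3$, take
\[
A=\begin{bmatrix}9&0&2&2\\0&27&6&1\\2&6&2&1\\2&1&1&1\end{bmatrix},\qquad
H_3(A)=\begin{bmatrix}-2&0&-2/3&-2/3\\0&2&0&-1/3\\0&-18&-2&1\\12&12&4&2\end{bmatrix}.
\]
The leading principal minors of $A$ are $9$, $243$, $54$ and $1$, and $H_3(A)^4=0$. For
$b=(13,34,11,5)^T$, the solution of~\eqref{sys} is $(1,1,1,1)^T$. Table~\ref{tab} lists the
iterates. Since $\tr(A^{-1}T)=-12$, Theorem~\ref{trace} shows that GSOR converges for no
$\omega\in(0,2)$. For ordinary SOR on the same matrix the situation is reversed: it converges
exactly when $0<\omega<2$.
\end{example}

\begin{table}[htbp]
\caption{GSOR iterates for $m=1$ and $\omega=3$}\label{tab}
\centering
\begin{tabular}{|c|r|r|r|r|}
\hline
$r$&$x_1^{(r)}$&$x_2^{(r)}$&$x_3^{(r)}$&$x_4^{(r)}$\\ \hline
0&$0$&$0$&$0$&$0$\\
1&$13/3$&$-2/3$&$20$&$-29$\\
2&$5/3$&$23/3$&$-37$&$37$\\
3&$1$&$7/3$&$-7$&$9$\\
4&$1$&$1$&$1$&$1$\\ \hline
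\end{tabular}
\end{table}

\begin{example}
The experiments in~\cite{SahC18} use $\omega=3/2$. With this parameter, SOR has spectral radius
at least $1/2$ for every matrix. In contrast, the SPD matrix
\[
A=\begin{bmatrix}9&0&2&2\\0&54&6&-1\\2&6&2&1\\2&-1&1&1\end{bmatrix}
\]
satisfies $H_{3/2}(A)^4=0$.
\end{example}

\section{Conclusion}
We have shown that the GSOR iteration matrices of SPD matrices attain every real characteristic
polynomial without a zero at $1$ exactly when $m\ge1$, $\omega\notin\{0,1,2\}$ and
$n\ge\max\{2m+3,6\}$. For $m\ge1$, Kahan's theorem holds up to order $2m+1$. From order $2m+2$
on, each $\omega>1$ other than $2$ gives finite termination for some SPD matrix. For a fixed SPD
matrix, the sign of $\tr(A^{-1}T)$ tells whether a convergent parameter, if there is one, lies
inside or outside the classical interval.

These are existence results. The matrices depend on $\omega$, and those of Section~3 are close
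to singular, so the results do not recommend parameters outside $(0,2)$ for a given problem. In
the cases excluded by~\eqref{cond} we have not described all attainable spectra. In particular,
the least spectral radius for $\omega<1$, $\omega\neq0$, remains to be found when $n=2m+2$ with
$m\ge1$, and when $(n,m)=(5,1)$.

\end{document}
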